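# Exact Tail of the Uniform Error of the k Nearest Neighbors M-Regression Estimator under Quasi-association, for Covariates in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the k nearest neighbors (kNN) M-regression estimator for a stationary quasi-associated sequence with covariate in $\mathbb R^d$, exponentially decreasing covariances and bounded pair densities. For a bounded monotone score and a model of smoothness $\varpi\le2$, we obtain the almost complete rate $(k/n)^{\varpi/d}+\sqrt{\log n/k}$, uniformly on a compact set and for all $C\log n\le k\le cn$. Under further regularity and undersmoothing, we find an asymptotic equivalent for the tail probability of the standardized error, maximized over the location and over $k_1\le k\le k_2$, when $k_1/\log^3n\to\infty$ and $\liminf k_2/k_1>1$. The equivalent holds down to polynomially small probabilities. It yields a necessary and sufficient series test for almost complete bounds, and a Gumbel limit law. The condition $k_1/\log^3 n\to\infty$ cannot be weakened in general. Scores with an exponential moment are covered in slightly smaller ranges of $k$.

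**Keywords:** kNN method; Quasi-associated data; M-regression; Almost complete convergence; Moderate deviations; Gumbel law

**MSC 2020 No.:** 62G08, 62G35, 60F10, 60G70

## 1. Introduction

Local M-estimators protect a regression fit against outlying responses, and the kNN rule adapts the window to the design. Since $k$ is usually chosen from the data, the error has to be controlled simultaneously in the location and in $k$.

Strong consistency of robust kernel and kNN smoothers under mixing goes back to Collomb and Härdle (1986) and Boente and Fraiman (1989). For independent data, rates uniform in the smoothing parameter were obtained by Einmahl and Mason (2005) and Kara et al. (2017), and sup-norm bounds for kNN regression by Jiang (2019) and Bettinger et al. (2026). Recent work on neighbors under dependence includes Gao et al. (2026) and Bouka (2026).

Quasi-association is due to Bulinski and Suquet (2001). Under this condition, Attaoui et al. (2015) treated the kernel M-estimator, and Bouzebda et al. (2023) a single index kNN estimator. Our starting point is Theorem 4.1 of Bellatrach et al. (2022), an almost complete upper bound for the kNN M-estimator, uniform over a compact subset of $\mathbb R^d$ and over $k_1\le k\le k_2$. The stochastic term delivered by its proof exceeds $\sqrt{\log n/k_1}$ by a power of $n$ (see Remark 4.1).

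Limit laws for maximal deviations begin with Bickel and Rosenblatt (1973). For one smoothing parameter at a time, see Härdle (1989) on M-smoothers, Liu and Wu (2010) on time series, and the simultaneous inference of Luo and Zhou (2026) for sieve M-regression. Maxima over both location and scale were studied for independent data by Siegmund and Venkatraman (1995), Chan and Lai (2006), Kabluchko (2007) and, for local averages, Armstrong and Chan (2016).

This paper has two goals. Theorem 4.1 removes the polynomial loss and admits discontinuous scores. For bounded scores it reaches $k\asymp\log n$, as for independent data. Theorem 4.2, the main result, needs more regularity and undersmoothing. It determines, up to a factor $1+o(1)$, the probabilities whose summability defines almost complete convergence. We know of no such result for kNN M-estimators, even with independent observations. Both theorems assume a covariate in $\mathbb R^d$, bounded pair densities and exponentially decreasing covariances, as does the theorem they improve.

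The main tool is a Gaussian comparison with multiplicative error for localized functions of a quasi-associated sequence (Lemma 4.2). Its proof uses the interpolation of a smoothed maximum from Chatterjee (2005) and Chernozhukov et al. (2013), with a block of observations left out as in Zhang and Cheng (2018). For independent vectors, approximations with relative error are given by Kuchibhotla et al. (2021) and Chernozhukov and Chetverikov (2026). Our discretization follows the scheme of Pickands (1969), and our use of affine invariance follows Kabluchko (2007).

Section 2 defines the estimator and Section 3 lists the hypotheses. Subsection 4.1 proves the rate and Subsection 4.2 the exact tail. Section 5 gives examples and shows that the threshold $\log^3n$ is optimal.

## 2. The M-regression model

Let $W_i=(A_i,B_i)\in\mathbb R^d\times\mathbb R$, $i\ge1$, be strictly stationary and square integrable. Let $\Delta_{i,j}$ be the sum of the absolute covariances between the coordinates of $W_i$ and those of $W_j$. The sequence is *quasi-associated* if
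$$|\mathrm{Cov}(\Psi_1(W_i,i\in I),\Psi_2(W_j,j\in I'))|\le \mathrm{Lip}(\Psi_1)\,\mathrm{Lip}(\Psi_2)\sum_{i\in I}\sum_{j\in I'}\Delta_{i,j}$$
for all disjoint finite sets $I,I'$ and all bounded $\Psi_1,\Psi_2$ that are Lipschitz for the $\ell^1$ norm.

The score $\rho(b,\phi)$ is Borel and nondecreasing in $\phi$. The target $\vartheta_a$ is the zero of
$$\Lambda(a,\phi)=\mathbb E[\rho(B_1,\phi)\mid A_1=a].$$

### 2.1. The kNN M-estimator

For a kernel $L$, put $K_{a,h}(x)=L(|x-a|/h)$ and $K=K_{0,1}$, where $|\cdot|$ is the Euclidean norm. Define
$$\hat\Lambda(a,h,\phi)=\sum_{i=1}^nK_{a,h}(A_i)\rho(B_i,\phi),\qquad N(a,h)=\#\{i\le n:|A_i-a|\le h\}.$$
With $E_k(a)=\min\{h:N(a,h)\ge k\}$, the estimator is
$$\hat\vartheta_{a,k}=\inf\{\phi:\hat\Lambda(a,E_k(a),\phi)\ge0\}\in[-\infty,\infty].$$
We set it to $+\infty$ if $E_k(a)=0$. When $h=E_k(a)>0$ and $\varsigma=\pm1$, monotonicity gives
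$$\varsigma(\hat\vartheta_{a,k}-\phi)>0\ \Rightarrow\ \varsigma\hat\Lambda(a,h,\phi)\le0,\qquad \varsigma\hat\Lambda(a,h,\phi)<0\ \Rightarrow\ \varsigma(\hat\vartheta_{a,k}-\phi)\ge0.\tag{1}$$

## 3. Hypotheses and notations

Fix a compact set $S$ inside a bounded open set $V\subset\mathbb R^d$, and a compact interval $\Theta$. The letters $c,C$ denote positive constants that do not depend on $n$, and all estimates are meant for large $n$. Probabilities are outer probabilities where needed. We write $|U|$ for Lebesgue measure, $v_d$ for the volume of the unit ball and $\bar\Phi$ for the standard normal tail.

**(H1)** The sequence is quasi-associated and $\Delta_{i,j}\le Ce^{-c|i-j|}$.

**(H2)** On $V$, the variable $A_1$ has a density $\Upsilon$ with $c\le\Upsilon\le C$. On $V\times V$, the pairs $(A_i,A_j)$, $i\ne j$, have densities bounded by $C$.

**(H3)** $L\ge0$ vanishes on $(1,\infty)$. Its restriction to $[0,1]$ is $\mathscr C^1$ and not identically zero.

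**(H4)** The function $\bar\rho(b)=1+\sup_{\phi\in\Theta}|\rho(b,\phi)|$ satisfies $\mathbb Ee^{c\bar\rho(B_1)}<\infty$ and $\mathbb E[\bar\rho(B_1)^2\mid A_1=a]\le C$ on $V$. For $\phi\in\Theta$ and $0<\eta<1/2$, some $\eta^{-C}$-Lipschitz function $\tilde\rho$ satisfies $\mathbb E|\rho(B_1,\phi)-\tilde\rho(B_1)|\le\eta$.

**(H5)** For $a\in V$, the function $\Lambda(a,\cdot)$ is $\mathscr C^1$ on $\Theta$, with derivative $\Lambda'\le C$. It has a zero $\vartheta_a$ such that $[\vartheta_a-c,\vartheta_a+c]\subset\Theta$ and $\Lambda'\ge c$ on this interval. The functions $\Upsilon\Lambda(\cdot,\phi)$, $\phi\in\Theta$, are bounded in the Hölder class of order $\varpi\in(0,2]$ on $V$. Order 1 means Lipschitz, and order 2 means a Lipschitz gradient.

The last two hypotheses are used only for the exact tail. Put $\Gamma(a,\phi,\phi')=\mathbb E[\rho(B_1,\phi)\rho(B_1,\phi')\mid A_1=a]$.

**(H6)** $|S|>0$ and $|\partial S|=0$. Uniformly for $a\in V$ and $\phi,\phi'\in\Theta$, the functions $\Upsilon,\Lambda',\Gamma$ are $\nu$-Hölder in $a$, for some $0<\nu\le\min(1,\varpi)$, and Lipschitz in their other arguments. Moreover, $\Gamma(a,\vartheta_a,\vartheta_a)\ge c$ and $\mathbb E[\bar\rho(B_1)^3\mid A_1=a]\le C$.

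**(H7)** The integers $k_1=k_{1,n}$ and $k_2=k_{2,n}$ satisfy $\liminf k_2/k_1>1$ and $k_2(k_2/n)^{2\varpi/d}\log n\to0$. If $\bar\rho$ is bounded, $k_1/\log^3n\to\infty$. Otherwise, $k_1/\{\log^3n\,(\log\log n)^6\}\to\infty$.

**Remark 3.1.** Hypothesis (H1) and the density and exponential moment conditions correspond to (H5), (H7) and (H9) of Bellatrach et al. (2022). The conditional second moment is used in their display (20). We impose the local conditions on a neighborhood of $S$ because the windows extend beyond $S$. The score need not be strictly monotone or continuous. The approximation property in (H4) holds for Lipschitz scores, and for quantile scores when $B_1$ has a bounded density.

We now define the constants of the exact tail. For $(y,z)\in\mathbb R^d\times\mathbb R$, set
$$\alpha=2,\quad\chi(y,z)=\frac{\|\partial_1K\|_2^2|y|^2+\|\frac d2K+x\cdot\nabla K\|_2^2z^2}{2\|K\|_2^2}\qquad\text{if }L(1)=0,$$
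$$\alpha=1,\quad\chi(y,z)=\frac{L(1)^2}{2\|K\|_2^2}\int_{|\omega|=1}|y\cdot\omega+z|\,d\omega\qquad\text{if }L(1)>0.$$
Here $d\omega$ is surface measure, or counting measure if $d=1$. Let $Y_\chi$ be the Gaussian field with mean $-\chi$ and covariance $\chi(s)+\chi(t)-\chi(s-t)$. Its Pickands constant is
$$\mathcal H(\chi)=\lim_{R\to\infty}R^{-d-1}\,\mathbb E\exp\Big(\sup_{[0,R]^{d+1}}Y_\chi\Big)\in(0,\infty).$$
Put $p=2(d+1)/\alpha-1$ and
$$c_L=\frac{2v_d\mathcal H(\chi)}{d\sqrt{2\pi}},\qquad \Omega_n=c_L\,\mathbb P(A_1\in S)\Big(\frac n{k_1}-\frac n{k_2}\Big),\qquad\lambda_n(u)=\Omega_nu^pe^{-u^2/2}.$$
The standardized maximal error is
$$M_n=\sup_{a\in S}\ \max_{k_1\le k\le k_2}\frac{\sqrt k\,|\hat\vartheta_{a,k}-\vartheta_a|}{\sigma(a)},\qquad\sigma(a)^2=\frac{v_d\|K\|_2^2}{\|K\|_1^2}\,\frac{\Gamma(a,\vartheta_a,\vartheta_a)}{\Lambda'(a,\vartheta_a)^2}.$$

## 4. Results

We write $\mathbb Ef=\mathbb Ef(W_1)$ and $\mathbb S(f)=\sum_{i\le n}(f(W_i)-\mathbb Ef)$. Centres $a$ range over a compact neighborhood of $S$ in $V$. Radii satisfy $1/n\le h\le h_0$, where $h_0\le1$ is so small that all balls of radius $2h_0$ with these centres lie in $V$. Three devices are used throughout.

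*Truncation.* Suppose that we aim at an error probability $n^{-q}$. Let $\beta_n=\sup\bar\rho$ if this is finite. Otherwise let $\beta_n=C_q\log n$, with $C_q$ such that $\mathbb E[\bar\rho^2;\bar\rho>\beta_n]\le n^{-q-3}$. In the proofs, $\rho(\cdot,\phi)$, $\phi\in\Theta$, and $\bar\rho$ are truncated at $\pm\beta_n$. Outside an event of probability $n^{-q-2}$, this changes no sample value. It preserves monotonicity and upper bounds on absolute moments and increments. It changes first and second moments by $O(n^{-3})$, which every error term below absorbs.

*Regular families.* A family of functions of $(x,b)$, depending on $n$, is *regular* if there is a $C$ with the following property. Every member $f$ has $\|f\|_\infty\le n^C$, and for each $\eta\in(0,1)$ some $(n/\eta)^C$-Lipschitz function $\tilde f$ has $\mathbb E|f-\tilde f|\le\eta$. By clipping, we may assume $\|\tilde f\|_\infty\le\|f\|_\infty$.

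By (H2)–(H4), the truncated $\rho(\cdot,\phi)$ and $\bar\rho$, the indicators of balls in $V$ and the $K_{a,h}$ are regular. Sums, products and multiplication by scalars of polynomial size preserve regularity. Hence all families used below are regular.

*Envelopes.* If $r\le1/4$ and $|a'-a|+|h'-h|\le rh$, then (H3) gives
$$|K_{a',h'}(x)-K_{a,h}(x)|\le Cr\mathbf 1_{\{|x-a|\le2h\}}+L(1)\mathbf 1_{\{||x-a|-h|\le rh\}}.\tag{2}$$
In particular, $\|K_{a',h'}-K_{a,h}\|_2^2\le Ch^dr^\alpha$. With $\phi\pm r$ clipped to $\Theta$, define
$$e_{a,h,\phi,r}(x,b)=\mathbf 1_{\{|x-a|\le2h\}}\{r\bar\rho(b)+\rho(b,\phi+r)-\rho(b,\phi-r)\}+\mathbf 1_{\{||x-a|-h|\le rh\}}\bar\rho(b).$$
If also $\phi,\phi'\in\Theta$ and $|\phi'-\phi|\le r$, this function $e$ satisfies
$$|K_{a',h'}\rho(\cdot,\phi')-K_{a,h}\rho(\cdot,\phi)|\le Ce,\qquad e\le C\bar\rho\,\mathbf 1_{\{|x-a|\le2h\}},\qquad\mathbb Ee\le Crh^d.\tag{3}$$

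### 4.1. Consistency

Let $k_*=\log n$ if $\bar\rho$ is bounded, and $k_*=\log^3n$ otherwise. Put $\psi(k)=\sqrt{k\log n}+k^3/n^2$.

**Theorem 4.1.** *Assume (H1)–(H5). For every $q\ge1$ there are constants $C_q,C_q',c_q>0$ such that, for large $n$ and with probability at least $1-n^{-q}$,*
$$\sup_{a\in S}|\hat\vartheta_{a,k}-\vartheta_a|\le C_q\left\{\Big(\frac kn\Big)^{\varpi/d}+\sqrt{\frac{\log n}k}\right\}\qquad\text{for all }C_q'k_*\le k\le c_qn.$$
*In particular, the bound holds almost completely. If $\rho$ is continuous and strictly increasing in $\phi$, then on the same event $\hat\vartheta_{a,k}$ is the unique zero of $\hat\Lambda(a,E_k(a),\cdot)$.*

**Proof:** Work on the event of Proposition 4.1 below, with exponent $q+1$. For $C_q'$ large and $c_q$ small, $\psi(k)/k$ is as small as we wish in the stated range. Since $\mathbb EN(a,h)\asymp nh^d$, we have $N(a,h)<k$ when $nh^d=ck$, and $N(a,h)\ge k$ when $nh^d=Ck$. Thus $h=E_k(a)$ satisfies $nh^d\asymp k$.

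By (H5) and the symmetry of $K$, for deterministic $h$,
$$\mathbb E\hat\Lambda(a,h,\phi)=nh^d\{\|K\|_1\Upsilon(a)\Lambda(a,\phi)+O(h^\varpi)\}.\tag{4}$$
Therefore, for $0<\delta\le c$,
$$\pm\hat\Lambda(a,E_k(a),\vartheta_a\pm\delta)\ge ck\delta-Ck(k/n)^{\varpi/d}-C\psi(k).$$
Since $(k/n)^2\le(k/n)^{\varpi/d}$, the right side is positive when $\delta$ is the claimed bound with $C_q$ large. This $\delta$ is at most $c$ after enlarging $C_q'$ and reducing $c_q$. Now (1) gives the bound, and the change of sign gives the last assertion. ∎

**Proposition 4.1.** *Assume (H1)–(H5) and let $q\ge1$. With probability at least $1-n^{-q}$,*
$$|\hat\Lambda(a,h,\phi)-\mathbb E\hat\Lambda(a,h,\phi)|+|N(a,h)-\mathbb EN(a,h)|\le C_q\psi(nh^d)$$
*for all $a\in S$, $\phi\in\Theta$ and $h\le h_0$ with $nh^d\ge C_q'k_*$.*

**Proof:** Take an $n^{-3}$-net of the parameter set with at most $n^C$ points. At each of its points apply Lemma 4.1, with $k=nh^d$, to $K_{a,h}\rho(\cdot,\phi)$ and to $e=e_{a,h,\phi,1/n}$. Choose the exponent large enough for a union bound. By (3), moving from a point of the net to a nearby parameter changes the centred sum by at most $C\{\mathbb S(e)+2n\mathbb Ee\}$, and $n\mathbb Ee\le C$. The same argument with $L=\mathbf 1_{[0,1]}$ and $\rho=1$ treats $N$. ∎

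**Lemma 4.1.** *Assume (H1) and (H2). Let $g$ belong to a regular family, with $|g|\le C\beta\mathbf 1_U(x)$, $U\subset V$, $n|U|\le Ck$, $n\mathbb Eg^2\le Ck$ and $1\le\beta\le C\log n$. For each $q\ge1$, if $C_q'\beta^2\log n\le k\le n$, then*
$$\mathbb P(|\mathbb S(g)|>C_q\psi(k))\le n^{-q}.$$

**Proof:** We apply Lemma 4.2 below to a single function $f$, with an exponent $q'$, with $\Sigma=0$ and with $y=q'\log n$. Since $F(0)\le e^{-y}$ and $F\ge1/2$ on $[y,\infty)$, it gives
$$\mathbb P(\mathbb S(f)\ge q'\log n)\le4e^\kappa n^{-q'}.$$

If $k\le n/\log^5n$, take $f=\pm g\sqrt{\log n/k}$. Then $\theta\le C\beta\sqrt{\log n/k}$, and a large $C_q'$ ensures $C_{q'}\theta\le1/4$. The last term of $\kappa$ is
$$O\big(n^{C_{q'}\theta}(k/n)\log^4n\big).$$
This tends to zero for $k\le\sqrt n$. It also does so for $k>\sqrt n$, because then $n^{C_{q'}\theta}\to1$. Hence $\kappa\le C_1\log n$, with $C_1$ independent of $q'$. Choose $q'=q+C_1+1$.

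If $k>n/\log^5n$, take $f=\pm n^{-2/3}g$ and $q'=q+1$. Then $\kappa\to0$, and $n^{2/3}\log n\le k^3/n^2$. ∎

**Lemma 4.2.** *Assume (H1) and (H2), and let $q\ge1$. Let $f_1,\dots,f_J$, $J\le n^q$, belong to a regular family, with $|f_s|\le\theta_s\mathbf 1_{U_s}(x)$ and $U_s\subset V$. Put $\theta=\max_s\theta_s$, $\mu=\max_s\theta_s|U_s|$ and $X=(\mathbb S(f_s))_{s\le J}$. Let $G$ be a centred Gaussian vector with any covariance matrix $\Sigma$. For $y\in\mathbb R$, let*
$$F(z)=1-\exp\Big(-\sum_{s\le J}e^{z_s-y}\Big).$$
*There are an absolute constant $C_0$ and a constant $C_q\ge1$ such that, if $\theta\le1/C_q$, then*
$$\mathbb EF(X)\le e^\kappa(\mathbb EF(G)+n^{-q}),\qquad\mathbb EF(G)\le e^\kappa(\mathbb EF(X)+n^{-q}),$$
*where*
$$\kappa=C_0\max_{s,t}|n\mathbb Ef_sf_t-\Sigma_{st}|+C_0\max_sn\mathbb E|f_s|^3+C_qn^{1+C_q\theta}\mu^2\log n.$$

**Proof:** *Step 1: derivatives.* Put
$$\pi_s(z)=e^{z_s}\Big/\sum_te^{z_t},\qquad\omega_s=F\pi_s,\qquad\omega_{st}=F\cdot(\pi_s\pi_t+\pi_s\mathbf 1_{\{s=t\}}).$$
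Then $\sum_s\omega_s=F$ and $\sum_{s,t}\omega_{st}=2F$. We have $F=g(\log\sum_se^{z_s-y})$ with $g(v)=1-\exp(-e^v)$, and $|g^{(j)}|\le Cg$ for $j\le3$. The chain rule gives, with absolute constants,
$$|\partial_{st}F|\le C\omega_{st},\qquad\sum_{t,r}|\partial_{str}F|\le C\omega_s,\qquad|D^3F[v,v,v]|\le C\sum_s\omega_s|v_s|^3.\tag{5}$$
The third bound follows from the second by the arithmetic-geometric mean inequality.

The functions $F,\partial_sF,\partial_{st}F,\omega_s,\omega_{st}$ are bounded and Lipschitz for the sup norm, with absolute constants. A shift of $z$ of sup norm $r$ changes $F$ by a factor at most $e^r$, and $\pi_s$ by a factor at most $e^{2r}$. So it changes $F,\omega_s,\omega_{st}$ by factors at most $e^{5r}$.

*Step 2: decoupling.* Let $\xi_i=(f_s(W_i)-\mathbb Ef_s)_s\in[-2,2]^J$. By (H2),
$$\mathbb E|\xi_{is}|\le C\mu,\qquad\mathbb E|\xi_{is}\xi_{jt}|\le C\mu^2\quad(i\ne j).\tag{6}$$
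Let $I,I'\subset\{1,\dots,n\}$ be at distance greater than $\ell$. Consider a function of $(\xi_i)_{i\in I}$ and a function of $(\xi_j)_{j\in I'}$. Suppose that both are bounded by 1 and 1-Lipschitz for the sup norm when all coordinates lie in $[-2,2]$.

Replacing every $f_s(W_i)$ by $\tilde f_s(W_i)$ changes their covariance by at most $4nJ\eta$. By (H1), the new covariance is at most $C(n/\eta)^{2C}n^2e^{-c\ell}$ in absolute value. Take for $\eta$ a sufficiently large negative power of $n$, and then take $\ell=\lceil C_q''\log n\rceil$. The original covariance is then at most $n^{-3q-5}$ in absolute value.

Put $\mathsf K=e^{50\ell\theta}$, and choose $C_q$ so that $\mathsf K^2\le n^{C_q\theta}\le n$. Take $G$ independent of the sample. Below we factor expectations of products whose index sets are more than $\ell$ apart, by applying the preceding bound conditionally on $G$. The resulting errors total at most $Cn^2\ell J^2\mathsf K\,n^{-3q-5}\le n^{-q}$. We omit them until (7).

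*Step 3: interpolation.* Let $Z=\sqrt\tau X+\sqrt{1-\tau}\,G$ and $\varphi(\tau)=\mathbb EF(Z)$. For $0<\tau<1$, Gaussian integration by parts gives
$$2\varphi'(\tau)=\tau^{-1/2}\sum_{i\le n}\mathbb E\,DF(Z)[\xi_i]-\sum_{s,t}\Sigma_{st}\mathbb E\,\partial_{st}F(Z).$$
Fix $i$, and set
$$Z'=Z-\sqrt\tau\sum_{|j-i|\le\ell}\xi_j,\qquad Z''=Z-\sqrt\tau\sum_{|j-i|\le2\ell}\xi_j,$$
with indices in $\{1,\dots,n\}$. The convex hull of $Z$, $Z'$, $Z'+\sqrt\tau\xi_i$ and $Z''$ has diameter at most $10\ell\theta$. On it, $F,\omega_s,\omega_{st}$ vary by factors at most $\mathsf K$.

First we remove the neighbors of $i$. By (5),
$$\big|DF(Z)[\xi_i]-DF(Z'+\sqrt\tau\xi_i)[\xi_i]\big|\le C\sqrt\tau\,\mathsf K\sum_{0<|j-i|\le\ell}\ \sum_{s,t}\omega_{st}(Z'')|\xi_{is}\xi_{jt}|.$$
The expectation of each term factors. By (6) and $F(Z'')\le\mathsf KF(Z)$, the right side has expectation at most $C\sqrt\tau\,\mathsf K^2\ell\mu^2\varphi(\tau)$.

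Next we expand around $Z'$. Since $\|\xi_i\|_\infty\le2$, the remainder is at most $C\tau\sum_s\omega_s(Z')|\xi_{is}|^3$ with an absolute constant. All expectations factor, and $\mathbb E\xi_i=0$. Hence
$$\mathbb E\,DF(Z'+\sqrt\tau\xi_i)[\xi_i]=\sqrt\tau\sum_{s,t}\mathrm{Cov}(f_s,f_t)\,\mathbb E\partial_{st}F(Z')+O\Big(\tau\max_s\mathbb E|f_s|^3\ \mathbb EF(Z')\Big).$$

Finally we return from $Z'$ to $Z$. By (5),
$$|F(Z)-F(Z')|+\sum_{s,t}|\partial_{st}F(Z)-\partial_{st}F(Z')|\le C\mathsf K\sum_{|j-i|\le\ell}\sum_s\omega_s(Z'')|\xi_{js}|.$$
After factoring, the expectation is at most $C\mathsf K^2\ell\mu\varphi(\tau)$. It is multiplied by $\max|\mathrm{Cov}(f_s,f_t)|+\max\mathbb E|f_s|^3\le C\mu$. Also, $|\mathrm{Cov}(f_s,f_t)-\mathbb Ef_sf_t|\le C\mu^2$.

Summing over $i$, and enlarging $C_q$ if necessary, we obtain
$$|\varphi'(\tau)|\le\kappa\varphi(\tau)+\frac{n^{-q}}{2\sqrt\tau}.\tag{7}$$
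Gronwall's inequality, applied in each direction on $[0,1]$, finishes the proof. ∎

**Remark 4.1.** Proposition 4.1 of Bellatrach et al. (2022) gives the stochastic term
$$\Big(\frac{\log n}{n^{1-\gamma}(k_1/n)^d}\Big)^{1/2}=n^{\gamma/2}\Big(\frac n{k_1}\Big)^{(d-1)/2}\sqrt{\frac{\log n}{k_1}},\qquad\gamma>0.$$
Theorem 4.1 above removes the first two factors. Their Theorem 4.1 prints this term as $(n^\gamma\log n/k_1^d)^{1/2}$, which is the same for $d=1$. For $d\ge2$ the printed term can be $o(\sqrt{\log n/k_1})$, and Corollary 4.1(b) below, with $k_2=2k_1$, rules out such a rate.

Their kernels are supported in $[0,1/2]$, which amounts to using the radius $E_k(a)/2$. Our proof of Theorem 4.1 covers this choice, since it only needs $nh^d\asymp k$.

### 4.2. Exact tail and limit distribution

**Theorem 4.2.** *Assume (H1)–(H7). For every fixed $C>0$, uniformly in $1\le u\le C\sqrt{\log n}$,*
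$$\mathbb P(M_n>u)=(1+o(1))\left[1-\exp\Big\{-c_L\,\mathbb P(A_1\in S)\Big(\frac n{k_1}-\frac n{k_2}\Big)u^pe^{-u^2/2}\Big\}\right].$$
*Here $p=d$ if $L(1)=0$, and $p=2d+1$ if $L(1)>0$.*

The serial dependence does not appear in this formula, and the design enters only through $\mathbb P(A_1\in S)$.

**Proof:** The argument relies on Lemmas 4.3–4.5, which are proved afterwards.

*Reduction.* By passing to subsequences, it suffices to treat sequences $u=u_n$ for which $\lambda=\lambda_n(u)$ is bounded or tends to infinity. The second case follows from the first. Indeed, for any $R>0$ there is then $u'\in(u,3\sqrt{\log n})$ with $\lambda_n(u')=R$, so that $\liminf\mathbb P(M_n>u)\ge1-e^{-R}$.

Assume from now on that $\lambda$ is bounded. We must show that
$$\mathbb P(M_n>u)=1-e^{-\lambda}+o(\lambda).\tag{8}$$
By (H7), $k_2\le n^{1-c}$. Hence $u\asymp\sqrt{\log n}$ and
$$\delta_n:=u/\sqrt{k_1}+(k_2/n)^{\nu/d}=o(u^{-2}).$$
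Since $\lambda\ge n^{-C}$, a polynomial number of errors $n^{-q}$ is $o(\lambda)$ when $q$ is large enough.

*Geometry.* On $\mathbb R^d\times(0,\infty)$, use the measure $d\,\mathrm{vol}=h^{-d-1}da\,dh$. Put
$$k(a,h)=nv_d\Upsilon(a)h^d,\qquad D_n=\{(a,h):a\in S,\ k_1\le k(a,h)\le k_2\}.$$
Integration in $h$ gives $\mathrm{vol}(D_n)=(v_d/d)\,\mathbb P(A_1\in S)(n/k_1-n/k_2)$. Thus
$$\lambda=2(2\pi)^{-1/2}\mathcal H(\chi)\,\mathrm{vol}(D_n)\,u^pe^{-u^2/2}.\tag{9}$$

For $j\ge0$, let $\mathcal D_j$ be the family of closed cubes obtained by cutting each slab $\mathbb R^d\times[2^{-i},2^{1-i}]$, $i\in\mathbb Z$, into dyadic cubes of side $2^{-i-j}$. Each cube has $\mathrm{vol}\asymp2^{-j(d+1)}$. Let $D^+$ be the union of the cubes of $\mathcal D_j$ that meet
$$\{a\in S,\ (1-2^{-j})k_1\le k(a,h)\le(1+2^{-j})k_2\}.$$
Let $D^-$ be the union of those contained in
$$\{a\in S,\ (1+2^{-j})k_1\le k(a,h)\le(1-2^{-j})k_2\}.$$
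The diameters of these cubes tend to zero, and on each of them $k(a,h)$ varies by a factor $1+O(2^{-j})+o(1)$. Fix $\varepsilon\in(0,1)$. Since $|\partial S|=0$ and $\liminf k_2/k_1>1$, we can fix $j$ such that
$$e^{-\varepsilon}\le\mathrm{vol}(D^\pm)/\mathrm{vol}(D_n)\le e^\varepsilon.$$

Let $D$ be $D^+$ or $D^-$, and let $T=D\times\{-1,1\}$. Put $j_u=\lceil(2/\alpha)\log_2u\rceil$. For $m\ge0$, let $\mathcal N_m\subset T$ consist of the centres of the cubes of $\mathcal D_{j_u+m}$ contained in $D$, each taken with both signs. By (9),
$$\#\mathcal N_m\cdot\bar\Phi(u)\le C2^{m(d+1)}\lambda.\tag{10}$$

*Two fields.* Let $w$ be $u-\varepsilon/u$ or $u+\varepsilon/u$. For $t=(a,h,\varsigma)\in T$, write $k(t)=k(a,h)$ and define
$$\phi_t=\vartheta_a+\frac{\varsigma w\sigma(a)}{\sqrt{k(t)}},\qquad g_t(x,b)=-\varsigma K_{a,h}(x)\rho(b,\phi_t),\qquad f_t=\frac{g_t}{(n\mathbb Eg_t^2)^{1/2}},\qquad X_t=\mathbb S(f_t).$$
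With a Gaussian white noise $\mathcal W$ on $\mathbb R^d$, put
$$G(a,h)=\|K_{a,h}\|_2^{-1}\int K_{a,h}\,d\mathcal W,\qquad G_t=\varsigma G(a,h).$$
By (2) and Kolmogorov's criterion, we may take $G$ continuous. Lemma 4.3 gives, uniformly on $T$,
$$X_t=\sum_{i\le n}f_t(W_i)+w+o(1/u).\tag{11}$$
By Proposition 4.1 and (H6), outside an event of probability $o(\lambda)$,
$$N(a,h)=k(a,h)(1+O(\delta_n))\qquad\text{for }a\in S,\quad k_1/2\le k(a,h)\le2k_2.\tag{12}$$
Since $N(a,\cdot)$ is monotone, it follows that $k(a,E_k(a))=k(1+O(\delta_n))$ for $k_1\le k\le k_2$.

*Upper bound.* Take $D=D^+$ and $w=u-\varepsilon/u$. Suppose that (12) holds and $M_n>u$. Then $\varsigma(\hat\vartheta_{a,k}-\vartheta_a)>u\sigma(a)/\sqrt k$ for some $a,k,\varsigma$. The point $t=(a,E_k(a),\varsigma)$ belongs to $T$, and $\varsigma(\hat\vartheta_{a,k}-\phi_t)>0$ because $u\delta_n=o(1/u)$.

By (1), $\sum_if_t(W_i)\ge0$. By (11), $X_t>u-2\varepsilon/u$. Lemmas 4.5 and 4.4 now yield
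$$\mathbb P(M_n>u)\le\mathbb P\Big(\sup_TG_t>u-5\varepsilon/u\Big)+2\varepsilon\lambda\le1-\exp(-e^{6\varepsilon}\lambda)+3\varepsilon\lambda.$$

*Lower bound.* Take $D=D^-$ and $w=u+\varepsilon/u$. By the same lemmas, applied at the level $u+6\varepsilon/u$, there is a fixed $m_0$ such that
$$\mathbb P\Big(\max_{\mathcal N_{m_0}}X_t>u+3\varepsilon/u\Big)\ge1-\exp(-e^{-7\varepsilon}\lambda)-2\varepsilon\lambda.\tag{13}$$
Outside an event of probability $o(\lambda)$, every $t=(a,h,\varsigma)\in\mathcal N_{m_0}$ has two further properties:

- $\sum_{i:|A_i-a|\le h}\bar\rho(B_i)\le Ck(t)$;
- the shell $\{x:h(1-C_2\log n/k(t))\le|x-a|\le h\}$ contains some $A_i$.

Both follow from Lemma 4.1. For the second, the expected number of points in the shell is of order $C_2\log n$. The lemma, with $\beta=1$ and $k=C_2\log n$, bounds the deviation by $C_q\sqrt{C_2}\log n$. So a large $C_2$ suffices.

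Suppose that these properties and (12) hold, and that $t$ realizes the event in (13). By (11), $\sum_if_t(W_i)>\varepsilon/u$. Put $k=N(a,h)$. Then $k_1\le k\le k_2$ and $0\le1-E_k(a)/h\le C\log n/k$.

The closed balls of radii $h$ and $E_k(a)$ contain the same sample points, and $L$ is Lipschitz on $[0,1]$. Replacing $h$ by $E_k(a)$ in the kernel weights therefore changes $\sum_if_t(W_i)$ by at most $C\log n/\sqrt k=o(1/u)$. Thus $\varsigma\hat\Lambda(a,E_k(a),\phi_t)<0$, and (1) gives
$$M_n\ge w\sqrt{k/k(t)}>u.$$
Hence $\mathbb P(M_n>u)\ge1-\exp(-e^{-7\varepsilon}\lambda)-3\varepsilon\lambda$. Since $\varepsilon$ is arbitrary, (8) follows. ∎

The next three lemmas use the hypotheses and notation of this proof, with $\lambda$ bounded.

**Lemma 4.3.** *Uniformly for $t=(a,h,\varsigma)$ and $s$ in $T$:*

*(a) $|f_t|\le C\beta_nk(t)^{-1/2}\mathbf 1_{\{|x-a|\le h\}}$ and $n\mathbb E|f_t|^3\le Ck(t)^{-1/2}$.*

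*(b) $n\mathbb Ef_t=-w+o(1/u)$ and $n\mathbb Ef_tf_s=\mathbb EG_tG_s+o(u^{-2})$.*

*(c) If $t$ and $s$ have the same sign and lie in one cube of $\mathcal D_{j_u+m}$, $m\ge0$, then*
$$k(t)^{-1}n\mathbb E(g_t-g_s)^2+n\mathbb E(f_t-f_s)^2+\mathbb E(G_t-G_s)^2\le C2^{-\nu m}u^{-2}.$$

**Proof:** By (H5), for nearby $a,a'$ we have $|\Lambda(a',\vartheta_a)|\le C|a-a'|^\nu$, and hence $|\vartheta_a-\vartheta_{a'}|\le C|a-a'|^\nu$. By (H6), $\sigma$ satisfies the same Hölder bound and is bounded away from zero and infinity. Also, $|\phi_t-\vartheta_a|\le C\delta_n$.

Let $s=(a',h',\varsigma')$. If the two windows intersect, then $|a-a'|^\nu\le C\delta_n$. So (H6) gives
$$n\mathbb Eg_tg_s=\varsigma\varsigma'\,n\Upsilon(a)\Gamma(a,\vartheta_a,\vartheta_a)(1+O(\delta_n))\int K_{a,h}K_{a',h'}+O(n^{-2}).$$
This also holds if the windows are disjoint. In particular, $n\mathbb Eg_t^2\asymp k(t)$. Part (a) and the second half of (b) follow.

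By (4) and the Lipschitz continuity of $\Lambda'$,
$$n\mathbb Eg_t=-nh^d\Big\{\|K\|_1\Upsilon(a)\Lambda'(a,\vartheta_a)\frac{w\sigma(a)}{\sqrt{k(t)}}(1+O(\delta_n))+O(h^\varpi)\Big\}.$$
The definition of $\sigma$ then gives $n\mathbb Ef_t=-w(1+O(\delta_n))+O(\sqrt{k(t)}\,h^\varpi)$. By (H7), this is $-w+o(1/u)$.

In (c), we have $|a-a'|+|h-h'|\le rh$ with $r=C2^{-m}u^{-2/\alpha}$. Since $h\le n^{-c}$ and $u^3\le\sqrt{k(t)}$,
$$|\phi_t-\phi_s|\le C(rh)^\nu+Cur/\sqrt{k(t)}\le C2^{-\nu m}u^{-2}.\tag{14}$$
The Lipschitz continuity of $\Gamma$ gives $\mathbb E[(\rho(B_1,\phi)-\rho(B_1,\phi'))^2\mid A_1=x]\le C|\phi-\phi'|$ on $V$. Together with (2), this yields
$$n\mathbb E(g_t-g_s)^2\le Ck(t)(r^\alpha+|\phi_t-\phi_s|),$$
which bounds the first term in (c). The other two follow from this bound, from (2), and from the inequality $\big\|v/\|v\|-v'/\|v'\|\big\|\le2\|v-v'\|/\|v\|$. ∎

**Lemma 4.4.** *For every fixed $z\in\mathbb R$,*
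$$\mathbb P\Big(\sup_TG_t>u+z/u\Big)=1-\exp\Big(-e^{-z}\lambda\frac{\mathrm{vol}(D)}{\mathrm{vol}(D_n)}\Big)+o(\lambda).$$

**Proof:** We use the following theorem of Chan and Lai (2006), in the form given by Kabluchko (2007, Theorem 3.14).

> Let $Y$ be a continuous centred Gaussian field of unit variance on a domain of $\mathbb R^{d+1}$, whose correlation equals 1 only on the diagonal. Suppose that $1-\mathbb EY(t)Y(t+s)\sim\chi_t(s)$ as $s\to0$, locally uniformly in $t$. Here $\chi_t(s)$ is jointly continuous, positive for $s\neq0$, and even and homogeneous of degree $\alpha\in(0,2]$ in $s$. Then $\mathcal H(\chi_t)\in(0,\infty)$, and for every compact $Q$ of positive Jordan measure, as $v\to\infty$,
> $$\mathbb P\Big(\sup_QY>v\Big)\sim(2\pi)^{-1/2}v^{2(d+1)/\alpha-1}e^{-v^2/2}\int_Q\mathcal H(\chi_t)\,dt.$$

The law of $G$ is invariant under the maps $(a,h)\mapsto(ra+a_0,rh)$, $r>0$. At $(0,1)$ its local structure is $\chi$. If $L(1)=0$, this follows by differentiating $h^{-d/2}K_{a,h}$ in $L^2$, since the cross terms vanish by symmetry. If $L(1)>0$, then $\|K_{y,1+z}-K\|_2^2$ is, to first order, $L(1)^2$ times the volume of the symmetric difference of the two balls. That volume is equivalent to $\int|y\cdot\omega+z|\,d\omega$.

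The function $\chi$ is positive off the origin. In the first case this uses that $\frac d2K+x\cdot\nabla K=0$ has no bounded nonzero solution. Distinct $K_{a,h}$ have distinct supports, so the correlation is below 1 off the diagonal. By invariance, $\chi_{(a,h)}=\chi(\cdot/h)$, whose Pickands constant is $h^{-d-1}\mathcal H(\chi)$.

Since $K\ge0$, every increment of $G$ has variance at most 2. Borell's inequality gives $\mathbb P(\sup_QG>v,\ \inf_QG<-v)\le e^{-v^2+O(v)}$. Therefore, with $v=u+z/u$ and $\mathcal E_Q=\{\sup_Q|G|>v\}$,
$$\mathbb P(\mathcal E_Q)\sim2(2\pi)^{-1/2}\mathcal H(\chi)\,\mathrm{vol}(Q)\,e^{-z}u^pe^{-u^2/2}.\tag{15}$$
This is uniform over $Q\in\mathcal D_j$, because there are finitely many such cubes up to invariance.

Fix $R>1$. The cubes of $D$ whose centre has $k(a,h)>Rk_1$ have total volume at most $C\,\mathrm{vol}(D_n)/R$. They contribute at most $C\lambda/R$ to $\sum_Q\mathbb P(\mathcal E_Q)$, and we discard them. On the remaining cubes the radii are comparable.

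Write $Q\sim Q'$ if some window of $Q$ meets some window of $Q'$. Each cube has a bounded number of such neighbors, and $\mathcal E_Q$ is independent of the family of events attached to its non-neighbors. Up to invariance, there are finitely many neighboring pairs. Applying (15) to $Q$, $Q'$ and $Q\cup Q'$ thus gives $\mathbb P(\mathcal E_Q\cap\mathcal E_{Q'})=o(\mathbb P(\mathcal E_Q))$, uniformly over distinct neighbors.

For events with this independence property, Theorem 1 of Arratia et al. (1989) gives
$$\Big|\mathbb P\Big(\bigcap_Q\mathcal E_Q^c\Big)-e^{-\sum_Q\mathbb P(\mathcal E_Q)}\Big|\le\sum_{Q\sim Q'}\mathbb P(\mathcal E_Q)\mathbb P(\mathcal E_{Q'})+\sum_{Q\sim Q',\,Q\ne Q'}\mathbb P(\mathcal E_Q\cap\mathcal E_{Q'}),$$
where the sums run over ordered pairs. The right side is $o(\lambda)$. Use (9) and (15), and let $R\to\infty$. ∎

**Lemma 4.5.** *There is a fixed $m_0$ with the following property. If $|y-u|\le6/u$ and $(Y,Y')$ is $(X,G)$ or $(G,X)$, then for large $n$,*
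$$\mathbb P\Big(\sup_TY_t>y\Big)\le\mathbb P\Big(\max_{\mathcal N_{m_0}}Y'_t>y-3\varepsilon/u\Big)+\varepsilon\lambda.$$

**Proof:** *Step 1: a single sum.* Let $ck_1\le k\le Ck_2$. By (H7), uniformly in such $k$,
$$u\beta_n(\log k)^3k^{-1/2}\to0.\tag{16}$$
Let $f$ belong to a regular family and satisfy, for some $U\subset V$,
$$|f|\le C\beta_n(\log k)^3k^{-1/2}\mathbf 1_U,\quad n|U|\le Ck,\quad|n\mathbb Ef^2-1|\le Cu^{-2},\quad n\mathbb E|f|^3\le Cu^{-3}.\tag{17}$$
We claim that, for any fixed $q$ and for $u/2\le v\le Cu$,
$$\mathbb P(\mathbb S(f)>v)\le\mathbb E\min\{1,e^{2v(\mathbb S(f)-v)}\}\le C\bar\Phi(v)+Cn^{-q}.\tag{18}$$
Apply Lemma 4.2 to $2vf$, with $\Sigma=4v^2$ and threshold $2v^2$. Here $\theta\to0$ by (16), and $n\mu^2\le(k/n)(\log n)^C\le n^{-c}$. Hence $\kappa=O(1)$. Moreover, $1-e^{-r}\asymp\min(1,r)$ for $r>0$, and a standard normal variable $\zeta$ satisfies
$$\mathbb E\min\{1,e^{2v(\zeta-v)}\}=2\bar\Phi(v).\tag{19}$$
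This proves (18). By Lemma 4.3(a), it applies to every $f_t$.

*Step 2: passage to a net.* Put $y_m=y-1/(mu)$. We show that, for fixed $m_0\ge1/\varepsilon$ and for $Y=X$ or $Y=G$,
$$\mathbb P\Big(\sup_TY_t>y,\ \max_{\mathcal N_{m_0}}Y_t\le y-\varepsilon/u\Big)\le Ce^{-m_0}\lambda+o(\lambda),\tag{20}$$
with $C$ independent of $m_0$.

Consider first $X$. Fix a sign and a cube of $\mathcal D_j$ in $D$. Let $k$ be the value of $k(a,h)$ at its centre, and put $\bar m=\lceil12\nu^{-1}\log_2k\rceil$. Inside this cube, inclusion of dyadic cubes arranges the functions $f_t$, $t\in\mathcal N_m$, $m_0\le m\le\bar m$, into trees.

We add one last level. For $s=(a,h,\varsigma)\in\mathcal N_{\bar m}$, let $e_s=Ck^{-1/2}e_{a,h,\phi_s,k^{-5}}$. Let $t$ have the same sign as $s$ and lie in the cube of $\mathcal D_{j_u+\bar m}$ centred at $s$. By Lemma 4.3(c), the normalizing constants of $f_t$ and $f_s$ have ratio $1+O(k^{-6})$. So (3) and (14) give
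$$|f_t-f_s|\le e_s,\qquad\|e_s\|_\infty\le C\beta_nk^{-1/2}\le1,\qquad n\mathbb Ee_s^2\le n\mathbb Ee_s\le k^{-4}.$$
Consequently, $X_t\le\mathbb S(f_s+e_s)+2k^{-4}$. Thus $X_t>y$ implies $\mathbb S(f_s+e_s)>y_{\bar m+1}$. Declare $f_s+e_s$ to be the only child of $f_s$, at level $\bar m+1$.

On the event in (20), all sums at level $m_0$ are at most $y_{m_0}$. Hence, in one of the trees, some function $f'$ at a level $m>m_0$ and its parent $f_s$ satisfy $\mathbb S(f')>y_m$ and $\mathbb S(f_s)\le y_{m-1}$. Put $\gamma_m=4(d+1)m^3$ and $f=f'+\gamma_m(f'-f_s)$. Since $y_m-y_{m-1}\ge1/(m^2u)$,
$$\mathbb S(f)>x_m:=y_m+4(d+1)m/u.$$

We check (17) for this $f$, with constants independent of $m$. The first two conditions hold because $m\le C\log k$. For $m\le\bar m$, both $f'$ and $f_s$ are normalized, so Lemma 4.3(c) gives
$$n\mathbb Ef^2=1+\gamma_m(1+\gamma_m)\,n\mathbb E(f'-f_s)^2=1+O(m^62^{-\nu m}u^{-2}).$$
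For $m=\bar m+1$, we have $n\mathbb Ef^2=1+O(\gamma_mk^{-2})=1+O(u^{-2})$. In both cases $n\mathbb E(f-f_s)^2\le Cu^{-2}$, while $\|f-f_s\|_\infty=o(1/u)$ by (16). With Lemma 4.3(a), this gives $n\mathbb E|f|^3\le Cu^{-3}$.

Since $m\le C\log n$, we have $u/2\le x_m\le Cu$. By (18),
$$\mathbb P(\mathbb S(f)>x_m)\le C\bar\Phi(u)e^{-4(d+1)m}+Cn^{-q}.$$
There are at most $\#\mathcal N_m$ functions at level $m$, and polynomially many in total. Summing by means of (10) proves (20) for $X$.

For $G$, use continuity and let the trees continue indefinitely. For a child $t\in\mathcal N_m$ with parent $s$, the variable $G_t+\gamma_m(G_t-G_s)$ is centred Gaussian with variance at most $1+Cu^{-2}$. It exceeds $x_m$ with probability at most $C\bar\Phi(u)e^{-2(d+1)m}$, for every $m$. The same summation proves (20).

*Step 3: comparison on the net.* Fix $m_0\ge1/\varepsilon$ such that the right side of (20) is at most $\varepsilon\lambda/2$. Let $z=y-2\varepsilon/u$. For a fixed $R>3$, put
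$$\Psi(Y)=1-\exp\Big(-\sum_{t\in\mathcal N_{m_0}}e^{Ru(Y_t-z)}\Big).$$
Apply Lemma 4.2 to the functions $Ruf_t$ and the Gaussian vector $(RuG_t)$, $t\in\mathcal N_{m_0}$. By Lemma 4.3, we have $\theta\to0$ and $n\mu^2\le n^{-c}$, and the first two terms of $\kappa$ are $o(1)+O(u^3/\sqrt{k_1})$. Thus $\kappa\to0$, and
$$\mathbb E\Psi(Y)\le(1+o(1))\,\mathbb E\Psi(Y')+o(\lambda).$$

On the left,
$$\mathbb E\Psi(Y)\ge\{1-\exp(-e^{R\varepsilon})\}\ \mathbb P\Big(\max_{\mathcal N_{m_0}}Y_t>y-\varepsilon/u\Big).$$
On the right, $Y'_t\le z-\varepsilon/u$ implies
$$e^{Ru(Y'_t-z)}\le e^{-(R-3)\varepsilon}\min\{1,e^{2z(Y'_t-z)}\}.$$
So (10), together with (18) or (19), gives
$$\mathbb E\Psi(Y')\le\mathbb P\Big(\max_{\mathcal N_{m_0}}Y'_t>y-3\varepsilon/u\Big)+Ce^{-(R-3)\varepsilon}2^{m_0(d+1)}\lambda+o(\lambda).$$
By the same estimates, both probabilities are at most $C2^{m_0(d+1)}\lambda$. Choose $R$ large, depending on $m_0$ and $\varepsilon$, and combine these inequalities with (20). ∎

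**Corollary 4.1.** *Assume (H1)–(H7).*

*(a) For every sequence $u_n\ge1$,*
$$\sum_n\mathbb P(M_n>u_n)<\infty\quad\Longleftrightarrow\quad\sum_n\frac n{k_{1,n}}\,u_n^pe^{-u_n^2/2}<\infty.$$
*In particular, $\{2\log(n^2/k_1)+z\log\log n\}^{1/2}$ is an almost complete upper bound for $M_n$ if and only if $z>p+2$.*

*(b) With $z_n=\sqrt{2\log\Omega_n}$, for every $x\in\mathbb R$,*
$$\mathbb P\big(z_n(M_n-z_n)-p\log z_n\le x\big)\to\exp(-e^{-x}).$$

**Proof:** By monotonicity and Theorem 4.2 at $u=3\sqrt{\log n}$, the indices with $u_n>3\sqrt{\log n}$ contribute a finite amount to both series. For the other indices, $\mathbb P(M_n>u_n)\asymp\min\{1,\lambda_n(u_n)\}$, and $\Omega_n\asymp n/k_1$. This proves the equivalence. In the particular case, the terms of the second series are of order $n^{-1}(\log n)^{(p-z)/2}$.

Part (b) follows from $\lambda_n\big(z_n+(p\log z_n+x)/z_n\big)\to e^{-x}$. ∎

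**Remark 4.2.** Suppose that an estimator $\hat\sigma$ satisfies $\sup_S|\hat\sigma/\sigma-1|=o_{\mathbb P}(1/\log n)$. By part (b), the intervals
$$\hat\vartheta_{a,k}\pm\frac{\hat\sigma(a)}{\sqrt k}\Big(z_n+\frac{p\log z_n+x}{z_n}\Big),\qquad a\in S,\quad k_1\le k\le k_2,$$
all cover their targets with probability tending to $\exp(-e^{-x})$. The asymptotic coverage is therefore at least this value for any data-driven choice of $k\in[k_1,k_2]$, even one that varies with $a$.

## 5. Examples and optimality of the range of neighbors

Gaussian sequences are quasi-associated (Shashkin, 2002). Hypotheses (H1), (H2) and (H4)–(H6) hold, with $\varpi=2$, when $(W_i)$ is a stable first order Gaussian vector autoregression with nonsingular innovation covariance, $S$ is a ball, and $\rho$ is a quantile or Huber score.

If $L(1)=0$, then $\chi$ is a quadratic form, and
$$\mathcal H(\chi)=(2\pi)^{-(d+1)/2}\,\frac{\|\partial_1K\|_2^d\ \|\frac d2K+x\cdot\nabla K\|_2}{\|K\|_2^{d+1}}.$$
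For $d=1$ and the uniform kernel, $\chi(y,z)=(|z+y|+|z-y|)/4$ and $\mathcal H(\chi)=1/8$. The ordinary kNN median on the line therefore has
$$\lambda_n(u)=\frac{\mathbb P(A_1\in S)}{2\sqrt{2\pi}}\Big(\frac n{k_1}-\frac n{k_2}\Big)u^3e^{-u^2/2}.$$

For bounded scores, the lower limit on $k_1$ in (H7) is needed even without dependence.

**Proposition 5.1.** *Let $d\ge1$, let $L$ satisfy (H3), and let $k_2=2k_1\le n$ with $\liminf k_1/\log^3n<\infty$. There is an i.i.d. model with a bounded score, satisfying (H1)–(H6), for which the conclusion of Theorem 4.2 fails.*

**Proof:** Let $A_i$ be uniform on $V=(-2,2)^d$, and let $B_i$ be uniform on $[-1,1]$, all independent. Take $S=[-1,1]^d$, $\Theta=[-1/2,1/2]$ and $\rho(b,\phi)=\mathbf 1_{\{b\le\phi\}}-1/2$. Define a second model by $B_i'=g(B_i)$, where $g(b)=b+b|b|$.

Both responses have median zero, and both have a density that is Lipschitz on $\Theta$ and equals $1/2$ at zero. So both models satisfy (H1)–(H6), with $\vartheta_a=0$ and the same constant $\sigma$. Weighted medians commute with $g$, so $|\hat\vartheta'_{a,k}|=|\hat\vartheta_{a,k}|+\hat\vartheta_{a,k}^2$. Hence
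$$M_n'\ge M_n+\sigma M_n^2/\sqrt{k_2}.$$

Suppose that the conclusion of Theorem 4.2 holds in both models, and pass to a subsequence on which $k_1=O(\log^3n)$. Then $M_n$ and $M_n'$ both satisfy the limit in Corollary 4.1(b), with the same $z_n\asymp\sqrt{\log n}$. But the last display gives $z_n(M_n'-M_n)\ge c>0$ with probability tending to one. The two limit laws cannot then coincide, which is a contradiction. ∎

## 6. Conclusion

With a covariate in $\mathbb R^d$, bounded pair densities and exponentially decreasing covariances, the kNN M-estimator with a bounded score attains the usual independent-data rate simultaneously for $C\log n\le k\le cn$. Under (H6) and (H7), its standardized maximal error has an explicit tail, and a series test identifies all of its almost complete bounds. For bounded scores, quasi-association does not raise the threshold $\log^3n$ for this tail formula.

We have not treated infinite-dimensional covariates, polynomially decreasing covariances, or the exact tail when the bias is not negligible. We do not claim that the ranges of $k$ for unbounded scores are optimal.
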